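\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\U}{\mathscr U}
\newcommand{\dd}{\,\mathrm d}

\title{\bf A Large Closed Multiclass Network of Server and Client Stations: Any Number of Bottlenecks, Uniformly in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A closed network with $N$ units consists of infinite-server stations, one for each customer class, and FIFO client stations with autonomous service. The service instants of the client stations are generated by stationary ergodic sequences, accelerated by the factor $N$. The service times in the infinite-server stations have finite means and continuous, directly Riemann integrable densities. The routing probabilities and the number of bottlenecks are arbitrary. We prove that the client stations which are non-bottleneck at time $t$, with a fixed margin, behave asymptotically as open queues with independent Poisson inputs. The approximation holds jointly, in total variation, and uniformly over all $t\ge0$. The input rates solve a renewal equation with state-dependent delays. For independent nonlattice renewal service instants the limit is an explicit product distribution. For exponential infinite-server stations, under a moment condition and with class sizes proportional to $N$ up to $O(\sqrt N)$, the error is $O(N^{-1/2})$ on bounded time intervals and after a time of order $\log N$. This exponent cannot be improved in general. The results extend a theorem of Abramov for one bottleneck and correct its formula for the traffic intensity.
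\end{abstract}

\section{Introduction}

\subsection{The model and its motivation}

The network has $r$ \emph{server stations}, each with infinitely many servers, and $k$ \emph{client stations}, each with one server. It contains $N_i$ units of class $i$, and $N=N_1+\dots+N_r$. A unit of class $i$ is served in server station $i$, moves to client station $j$ with probability $p_{ij}$, where $\sum_jp_{ij}=1$, and then goes back to server station $i$. Service in a client station is \emph{autonomous}: the station has its own sequence of service instants, and at each of them one unit leaves if any is present.

The following assumptions hold throughout.

\begin{itemize}
\item As $N\to\infty$, $N_i/N\to\alpha_i>0$. At time $0$ every unit starts a service in its server station.

\item All service times in the server stations and all routing decisions are independent. The service times in station $i$ have distribution function $G_i$, finite mean $m_i=1/\lambda_i$, and a density $g_i$ which is continuous on $[0,\infty)$ and satisfies $\|g_i\|_*<\infty$. Here
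\[
\|f\|_*=\sum_{n\in\mathbb Z}\ \sup_{[n,n+1]}|f|.
\]

\item For each $j$, the sequence $\xi_{j,1},\xi_{j,2},\dots$ is positive, strictly stationary and ergodic, with finite mean $1/\mu_j$. Put
\[
S_j(u)=\#\{l\ge1:\xi_{j,1}+\dots+\xi_{j,l}\le u\}.
\]
The service instants of client station $j$ are the jumps of $t\mapsto S_j(Nt)$. The vector $S=(S_1,\dots,S_k)$ is independent of the service times and the routing. Its components may depend on each other.

\item Units leave a client station in the order of arrival (FIFO).
\end{itemize}

The functions $g_i$, $G_i$ and $\bar G_i=1-G_i$ are all extended by zero to the negative half-line. The condition on $g_i$ holds for every density that is continuous on $[0,\infty)$ and eventually monotone, so heavy tails are allowed. We write $\lambda_{ij}=\lambda_ip_{ij}$ and $\varrho_j=\mu_j^{-1}\sum_i\lambda_{ij}\alpha_i$.

With exponential $G_i$, this network was proposed by Abramov \cite{A04} as a model of a distributed database whose records are locked while a client processes them. That paper does not specify the order of service, or how the service instants depend on $N$ beyond their mean spacing. We fix both. A congested client station holds a positive fraction of all units, and the classes of those units determine the load on the other stations. The set of congested stations can therefore change with time.

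\subsection{Earlier work and the goal of the paper}

Kogan and Liptser \cite{KL} treated the Markovian network with one server station and one bottleneck. They found that the other queues are asymptotically geometric, with a parameter depending on time. This is a closed-network counterpart of the pointwise stationary approximation justified by Whitt \cite{W}. Abramov \cite{A00} passed to autonomous service. Later he considered several bottlenecks and a random environment \cite{A08}, and a hub which is a state-dependent single server \cite{A09}. All these networks have one customer class. Krichagina and Puhalskii \cite{KP} obtained fluid and diffusion limits for one infinite-server station with general service times and one client station.

The closest work is Theorem 1.1 of Abramov \cite{A04}. It concerns several classes, exponential $G_i$, and one bottleneck: $\varrho_j<1$ for $j<k$ and $\varrho_k\ge1$. It states that a non-bottleneck queue is empty before its last service instant with limiting probability $1-\rho_j(t)$. It also states an identity, integrated over time, between the distributions of the queue at that instant and at time $t$. The traffic intensity given there is
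\begin{equation}\label{old}
\varrho_j\Big[1-\Big(1-\frac1{\varrho_k}\Big)(1-e^{-\varrho_k\mu_kt})\sum_i\frac{\lambda_{ij}\alpha_i}{\varrho_j}\,\frac{\lambda_{ik}\alpha_i}{\varrho_k}\Big].
\end{equation}
The distributions themselves are identified only for Poisson $S_j$. Moreover, Section 1.4 shows that \eqref{old} is incorrect in general.

For multiclass networks with several bottlenecks, the stationary product-form case was analysed by Pittel \cite{P}, by Berger, Bregman and Kogan \cite{BBK}, and by Anselmi, D'Auria and Walton \cite{ADW}. The last paper proves that the non-bottleneck queues are asymptotically independent in the stationary regime, and that the processor-sharing fluid model converges to equilibrium. Its distributional results rest on the product form, which our network lacks.

Our goal is to find the joint law of the non-bottleneck queues at each time, for general $G_i$ and any number of bottlenecks, with an error that vanishes uniformly on the whole time axis. Several tools are borrowed. The entropy of a FIFO queue is due to Bramson \cite{Br}, and a similar entropy was applied to closed networks in \cite{ADW}. We add to it a relative entropy of the kind used for renewal equations \cite{MMP}. Concave programs such as \eqref{opt} below are familiar from \cite{P,ADW}. We also use Poisson embedding \cite{BM} and the construction of Loynes \cite{L}.

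\subsection{The main results and their special cases}

Let $W_j^N(t)$ be the list of the classes of the units in client station $j$ at time $t$, in order of arrival. Its length is the queue length $Q_j^N(t)$.

Consider the system
\begin{equation}\label{fluid}
\begin{gathered}
x_i(t)=\alpha_ig_i(t)+\sum_{j=1}^kp_{ij}\int_0^tg_i\Big(t-s-\frac{q_j(s)}{\mu_j}\Big)x_i(s)\dd s,\\
\rho_j(t)=\frac1{\mu_j}\sum_{i=1}^rp_{ij}x_i(t),\qquad
q_j(t)=\mu_j\max_{0\le s\le t}\int_s^t(\rho_j(u)-1)\dd u.
\end{gathered}
\end{equation}
Here $x_i$ is the normalized output rate of server station $i$. Let $x^*$ be the unique solution of the problem
\begin{equation}\label{opt}
\text{maximize }\sum_i(\alpha_i\log x_i-m_ix_i)\quad\text{subject to }\sum_ip_{ij}x_i\le\mu_j,\quad j\le k.
\end{equation}
For $0<\delta<1$ put
\[
\U_\delta(t)=\{j:\ q_j(s)=0\text{ and }\rho_j(s)\le1-\delta\text{ for all }s\in[(t-\delta)^+,t]\}.
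\]
Station $j$ is called \emph{non-bottleneck at time $t$} if $j\in\U_\delta(t)$ for some $\delta$.

The \emph{open system associated with $t$} consists of $k$ initially empty FIFO stations, with service instants $S_1,\dots,S_k$. Class $i$ arrives at station $j$ in a Poisson stream of constant rate $p_{ij}x_i(t)$. These streams are independent of each other and of $S$. Let $\widetilde W_{j,t}(u)$ be the list of classes in station $j$ at time $u$. The law of this system does not involve $N$.

\begin{theorem}\label{main}
Under the assumptions of Section 1.1 the following statements hold.

{\rm(i)} System \eqref{fluid} has exactly one nonnegative continuous solution, and $x(t)\to x^*$ as $t\to\infty$.

{\rm(ii)} For each $N$ and $t$, the network and the open system associated with $t$ can be coupled, with the same $S$, so that for all $\delta\in(0,1)$ and $L\ge0$ the probability
\[
\Delta_N(t)=\PP\big\{W_j^N(t+u/N)\ne\widetilde W_{j,t}(Nt+u)\text{ for some }j\in\U_\delta(t),\ u\in[0,L]\big\}
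\]
satisfies
\[
\lim_{N\to\infty}\ \sup_{t\ge0}\Delta_N(t)=0.
\]

{\rm(iii)} If $t>0$ and either $q_j(t)>0$ or $\rho_j(t)\ge1$, then $Q_j^N(t)\to\infty$ in probability. At all other $t>0$, with at most countably many exceptions, station $j$ is non-bottleneck.
\end{theorem}

By (iii), apart from countably many times, part (ii) covers every station and time at which the queue length remains tight. For exponential server stations we also bound the error.

\begin{theorem}\label{rate}
Suppose in addition that the $G_i$ are exponential, that $N_i=\alpha_iN+O(\sqrt N)$, and that for some $C_0$ and all $j$
\begin{equation}\label{mom}
\EE\sup_{0\le z\le u}|S_j(u'+z)-S_j(u')-\mu_jz|^6\le C_0u^3,\qquad u'\ge0,\ u\ge1.
\end{equation}
Then there are $C,c>0$, independent of $N$ and $t$, such that
\[
\Delta_N(t)\le C\varepsilon_N(t),\qquad \varepsilon_N(t)=N^{-1/2}+\min\{e^{Ct}N^{-1/2},e^{-ct}\}.
\]
\end{theorem}

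Condition \eqref{mom} holds, for example, for independent $\xi_{j,l}$ with all moments finite. The bound is $O(N^{-1/2})$ on bounded time intervals and for $t\ge(2c)^{-1}\log N$. Section 1.4 shows that the exponent cannot be improved in general. At intermediate times we obtain only $O(N^{-\gamma})$ for some $\gamma>0$.

To state the special cases, let $S_j^\circ$ be the time-stationary version of $S_j$ on $\R$ (see Appendix A). Let $\Pi$ be an independent Poisson process of rate $1$. We write $F(s,t]=F(t)-F(s)$, and for $0\le\rho<1$ we put
\[
Z_j(\rho)=\sup_{u\ge0}\{\Pi(\rho\mu_ju)-S_j^\circ(-u,0]\}.
\]
The first corollary evaluates the integrated probabilities studied in \cite{A00,A04}.

\begin{corollary}\label{c1}
Under the assumptions of Theorem \ref{main}, for all $j$, $l$ and $t$,
\[
\lim_{N\to\infty}\int_0^t\PP\{Q_j^N(s)=l\}\dd s
=\int_{\{s\in[0,t]:\,q_j(s)=0,\ \rho_j(s)<1\}}\PP\{Z_j(\rho_j(s))=l\}\dd s.
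\]
\end{corollary}

For nonlattice renewal processes no integration is needed.

\begin{corollary}\label{c2}
Let the $S_j$ be independent nonlattice renewal processes. Then the total variation distance between the law of $(Q_j^N(t))_{j\in\U_\delta(t)}$ and the product of the laws of the $Z_j(\rho_j(t))$ tends to zero, uniformly in $t\ge\delta$. For $0\le z<1$ and $0<\rho<1$,
\begin{equation}\label{pgf}
\EE z^{Z_j(\rho)}=\frac{1-\rho}{\rho}\cdot\frac{1-\Phi(z)}{\Phi(z)-z},\qquad
\Phi(z)=\EE e^{-\rho\mu_j(1-z)\xi_{j,1}}.
\end{equation}
If $j$ is non-bottleneck at $t>0$ and $\rho=\rho_j(t)$, then its queue length just before the last service instant preceding $t$ converges in law to a variable $Y$ with
\[
\PP\{Y=0\}=1-\rho,\qquad \PP\{Y=l+1\}=\rho\,\PP\{Z_j(\rho)=l\},\quad l\ge0.
\]
\end{corollary}

The last corollary concerns the setting of \cite{A04}.

\begin{corollary}\label{c3}
Let the $G_i$ be exponential, $\varrho_j<1$ for $j<k$, and $\varrho_k\ge1$. For small $\delta$, the stations $1,\dots,k-1$ belong to $\U_\delta(t)$ for all $t\ge0$, and
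\[
\lim_{t\to\infty}\rho_j(t)=\frac1{\mu_j}\sum_i\frac{\lambda_{ij}\alpha_i}{1+\lambda_{ik}w},
\quad\text{where $w\ge0$ solves}\quad
\sum_i\frac{\lambda_{ik}\alpha_i}{1+\lambda_{ik}w}=\mu_k.
\]
If all the positive $\lambda_{ik}$ have the same value $\nu$, then
\begin{equation}\label{new}
\rho_j(t)=\varrho_j-\Big(1-\frac1{\varrho_k}\Big)(1-e^{-\nu t})\,\frac1{\mu_j}\sum_{i:\,p_{ik}>0}\lambda_{ij}\alpha_i.
\end{equation}
\end{corollary}

\subsection{Discussion of the results on four examples}

\emph{Two identical classes.} Take a Markovian network with $r=k=2$, $\alpha_i=1/2$, $\mu_j=1$, $\lambda_{i1}=1/2$ and $\lambda_{i2}=2$. Formula \eqref{new} gives $\rho_1(t)=(1+e^{-2t})/4$, whereas \eqref{old} gives $(3+e^{-2t})/8$. The two server stations can be merged, whatever the order of service. The one-class result \cite{KL} therefore confirms the first value.

\smallskip
\emph{A temporary bottleneck.} Let $r=1$, $k=2$, $G_1$ be exponential and $1<\varrho_1<\varrho_2$. Both queues initially grow to order $N$. Since $x^*=\lambda_1/\varrho_2$, we have $\rho_1(t)\to\varrho_1/\varrho_2<1$. Station 1 is thus non-bottleneck from some time on, although $\varrho_1>1$.

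\smallskip
\emph{Lattice service instants.} Let $\xi_{j,l}\equiv1$, let $j$ be non-bottleneck at $t>0$, and let $\rho=\rho_j(t)>0$. At integer times the open queue is an ergodic Markov chain, with stationary mass $(1-\rho)e^\rho$ at zero; see \eqref{V}. Theorem \ref{main} gives
\[
\PP\{Q_j^N(t)=0\}=(1-\rho)e^{\rho(1-Nt+\lfloor Nt\rfloor)}+o(1).
\]
This has no limit unless $t$ is an integer. For this reason the general theorem is stated as a coupling.

\smallskip
\emph{Sharpness of the rate.} Take a Markovian network with $r=1$, $k=2$ and $0<\varrho_1<\varrho_2=1$. Then $\rho_1(t)\equiv\varrho_1$. By detailed balance, the stationary law of $(Q_1^N,Q_2^N)$ is
\[
\pi(n_1,n_2)\propto\varrho_1^{n_1}\prod_{l=0}^{n_1+n_2-1}(1-l/N).
\]
Thus $\pi(n_1,n_2)\le\pi(n_1,0)e^{-n_2(n_2-1)/(2N)}$, and summation gives $\pi\{n_2=0\}\ge cN^{-1/2}$. Flow balance gives $\pi\{n_1>0\}=\varrho_1\pi\{n_2>0\}$. The open queue is nonempty with limiting probability $\varrho_1$. Hence, for $\delta\le1-\varrho_1$, every coupling has
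\[
\liminf_{t\to\infty}\Delta_N(t)\ge c\varrho_1N^{-1/2}.
\]

\subsection{Organization of the paper}

Section 2 describes a client station by a multiclass form of the Skorokhod problem. Section 3 proves that the normalized input rates converge uniformly in time. Section 4 shows that a non-bottleneck queue forgets its past in time of order $1/N$. Section 5 proves the theorems and corollaries. Two lemmas are proved in the appendices.

The constants $C,c>0$ may change from line to line and never depend on $N$ or $t$. For vectors, $|\cdot|$ is the sum of the absolute values of the coordinates.

\section{Queue-length processes and the FIFO form of the Skorokhod problem}

Let $A_{ij}$ and $D_{ij}$ count the class $i$ arrivals to and departures from client station $j$. Put $Q_{ij}=A_{ij}-D_{ij}$ and $A_j=\sum_iA_{ij}$. Since the $G_i$ are continuous, almost surely no arrival at a client station coincides with another such arrival or with a service instant. The reflection formula gives
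\begin{equation}\label{refl}
Q_j^N(t)=\sup_{0\le s\le t}\{A_j(s,t]-S_j(Ns,Nt]\}.
\end{equation}
The list $W_j^N(t)$ consists of the classes of the last $Q_j^N(t)$ arrivals.

We need the output of each class. Let $b_1,\dots,b_r$ and $\chi$ be nondecreasing right-continuous functions on $[-1,\infty)$, with $b_i(-1)=0$ and $\chi=0$ on $[-1,0]$. The interval $[-1,0]$ serves only to load an initial queue in a prescribed order. The \emph{FIFO output} of the input $b$ with capacity $\chi$ is $d_i(t)=b_i(\tau)$, where $\tau\le t$ is chosen so that
\begin{equation}\label{fifo}
\sum_ib_i(\tau)=\inf_{-1\le s\le t}\Big\{\sum_ib_i(s)+\chi(t)-\chi(s)\Big\}.
\end{equation}
The value $d_i(t)$ does not depend on the choice of $\tau$. Such a $\tau$ exists when $b$ is continuous. It also exists for the input $(A_{ij}/N)_i$ with capacity $S_j(N\cdot)/N$, whose output is $(D_{ij}/N)_i$.

Write $\|f\|_{[t]}=\sup_{s\le t}|f(s)|$.

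\begin{lemma}\label{lip}
Any two FIFO outputs satisfy
\[
\|d-d'\|_{[t]}\le3\|b-b'\|_{[t]}+2\|\chi-\chi'\|_{[t]}.
\]
\end{lemma}

\begin{proof}
Let $d(t)=b(\tau)$ and $d'(t)=b'(\tau')$. The differences $b_i(\tau)-b_i(\tau')$ all have the same sign. Hence
\begin{align*}
|d(t)-d'(t)|&\le\Big|\sum_ib_i(\tau)-\sum_ib_i(\tau')\Big|+\|b-b'\|_{[t]}\\
&\le\Big|\sum_id_i(t)-\sum_id_i'(t)\Big|+2\|b-b'\|_{[t]}.
\end{align*}
By \eqref{fifo}, the first term in the last line is at most $\|b-b'\|_{[t]}+2\|\chi-\chi'\|_{[t]}$.
\end{proof}

The next lemma collects the properties of the service instants that we use. It is proved in Appendix A.

\begin{lemma}\label{erg}
{\rm(a)} For every $\varepsilon>0$, as $K\to\infty$ and uniformly in $u'\ge0$,
\[
\PP\big\{|S_j(u)-S_j(u')-\mu_j(u-u')|>\varepsilon|u-u'|\text{ for some }u\ge0,\ |u-u'|\ge K\big\}\to0.
\]

{\rm(b)} As $K\to\infty$, $\sup_{0\le u\le K}\{\Pi(\mu_ju)-S_j(u'-u,u']\}\to\infty$ in probability, uniformly in $u'\ge K$.

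{\rm(c)} Let $\widetilde Q$ be an initially empty queue with service instants $S_j$ and independent Poisson input of rate $\rho\mu_j$, where $\rho<1$. Then $K^{-1}\int_0^K\PP\{\widetilde Q(u)\le l\}\dd u\to\PP\{Z_j(\rho)\le l\}$ as $K\to\infty$. The limit is continuous in $\rho\in[0,1)$.
\end{lemma}

Part (a) and monotonicity imply that, for each $T$,
\begin{equation}\label{Slln}
\sup_{s\ge0,\ |s-t|\le T}\big|N^{-1}[S_j(Ns)-S_j(Nt)]-\mu_j(s-t)\big|\to0
\end{equation}
in probability, uniformly in $t\ge0$.

\section{Asymptotic properties of the normalized processes}

\subsection{The limit equations}

We allow an initial queue, because the proof of Theorem \ref{rate} needs one. Let continuous nondecreasing functions $b_{ij}$ be given on $[-1,0]$. Assume that $b_{ij}(-1)=0$, that $b_{ij}=0$ if $p_{ij}=0$, and that $y_i=\alpha_i-\sum_jb_{ij}(0)\ge0$. For $t\ge0$ consider
\begin{equation}\label{fix}
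b_{ij}(t)=b_{ij}(0)+p_{ij}\Big[y_iG_i(t)+\int_0^tg_i(t-s)\sum_ld_{il}(s)\dd s\Big],
\end{equation}
where $(d_{ij})_i$ is the FIFO output of $(b_{ij})_i$ with capacity $\mu_jt^+$.

For a continuous nondecreasing input, each $d_{ij}$ is nondecreasing and $\mu_j$-Lipschitz, and $d_{ij}(0)=0$. So the right side of \eqref{fix} defines a map $\Gamma$ of the set of continuous nondecreasing extensions of $b$ into itself. By Lemma \ref{lip},
\[
\|\Gamma b-\Gamma b'\|_{[t]}\le C\int_0^t\|b-b'\|_{[s]}\dd s.
\]
Picard iteration gives a unique solution in this set. Put
\[
v_{ij}=\dot d_{ij},\qquad v_i=\sum_jv_{ij},\qquad x_i=y_ig_i+g_i*v_i,
\]
and $q_{ij}=b_{ij}-d_{ij}$, $q_j=\sum_iq_{ij}$. The function $x_i$ is uniformly continuous on $[0,\infty)$ and bounded by $M=\max_i\sup g_i+\sum_j\mu_j$. Almost everywhere,
\begin{equation}\label{F1}
\dot q_{ij}=p_{ij}x_i-v_{ij},\qquad \sum_iv_{ij}\le\mu_j,\quad\text{with equality where }q_j>0.
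\end{equation}
Let $\gamma_j(t)=t+q_j(t)/\mu_j$. By \eqref{F1}, $\gamma_j$ is nondecreasing and $q_j>0$ on $[t,\gamma_j(t))$. Thus $\sum_id_{ij}(\gamma_j(t))=\sum_ib_{ij}(t)$. It follows that $d_{ij}(\gamma_j(t))=b_{ij}(t)$, that is,
\begin{equation}\label{F2}
q_{ij}(t)=\int_t^{\gamma_j(t)}v_{ij}(s)\dd s.
\end{equation}

With no initial queue, this says that $v_{ij}(s)\dd s$ is the image of $p_{ij}x_i(s)\dd s$ under $\gamma_j$. Hence $x$ solves \eqref{fluid}. Conversely, let $x$ be a nonnegative continuous solution of \eqref{fluid}. The same description of the output applies to $b_{ij}(t)=p_{ij}\int_0^tx_i$, and shows that $b$ solves \eqref{fix}. This proves existence and uniqueness in Theorem \ref{main}(i).

For exponential $G_i$, the relation $x_i=y_ig_i+g_i*v_i$ means that $m_ix_i(0)=y_i$ and $m_i\dot x_i=v_i-x_i$. Equivalently,
\begin{equation}\label{expo}
m_ix_i+\sum_jq_{ij}=\alpha_i.
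\end{equation}

\subsection{Bounded time intervals}

Number the services in server station $i$ in the order in which they start. Let $T_{i,n}$, $\eta_{i,n}$ and $\kappa_{i,n}$ be the starting time, duration and destination of the $n$th one. The time $T_{i,n}$ is determined by $S$, the pairs $(\eta,\kappa)$ of the other server stations, and the first $n-1$ pairs of station $i$. The $n$th pair is independent of all these.

We draw two consequences. First, choose $\varepsilon>0$ with $\bar G_i(\varepsilon)\ge1/2$. Among the services starting in $[s,s+\varepsilon]$, at most $N$ last longer than $\varepsilon$. The expected number of services starting in this interval is therefore at most $2N$. So for Borel $f\ge0$,
\begin{equation}\label{B}
\EE\sum_nf(t-T_{i,n})\le CN\|f\|_*.
\end{equation}
Second, let $F(s,\eta,\kappa)$ be bounded and vanish for large $s$, and let a bar denote the average over $(\eta,\kappa)$. Orthogonality of martingale differences gives
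\begin{equation}\label{mart}
\EE\Big(\sum_n\big[F(T_{i,n},\eta_{i,n},\kappa_{i,n})-\overline F(T_{i,n})\big]\Big)^2\le\EE\sum_n\overline{F^2}(T_{i,n}).
\end{equation}

Define
\[
\hat x_i^N(t)=\frac1N\sum_ng_i(t-T_{i,n}).
\]
By \eqref{B}, $\EE\sup_{[t,t+T]}\hat x_i^N\le C_T$. Apply \eqref{mart} to the indicator that a service ends in $(s,t]$ with destination $j$. This gives
\begin{equation}\label{var}
\EE\Big(A_{ij}(s,t]-Np_{ij}\int_s^t\hat x_i^N\Big)^2\le CN(t-s).
\end{equation}
Use \eqref{var} on a finite grid, and use monotonicity and the bound on $\sup\hat x_i^N$ between grid points. We obtain, for each $T$,
\begin{equation}\label{Alln}
\sup_{0\le s\le T}\Big|N^{-1}A_{ij}(t,t+s]-p_{ij}\int_t^{t+s}\hat x_i^N\Big|\to0
\end{equation}
in probability, uniformly in $t\ge0$.

\begin{lemma}\label{finite}
Let $(x,q)$ solve \eqref{fluid}. Then $\hat x^N\to x$ and $Q_j^N/N\to q_j$ in probability, uniformly on bounded intervals.
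\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
\int_0^t\hat x_i^N=\frac{N_i}NG_i(t)+\int_0^tg_i(t-s)\sum_j\frac{D_{ij}(s)}N\dd s.
\]
Compare this with \eqref{fix} for an empty initial queue. Lemma \ref{lip}, \eqref{Slln} and \eqref{Alln} give
\[
\|A/N-b\|_{[t]}\le o_{\PP}(1)+C\int_0^t\|A/N-b\|_{[s]}\dd s,\qquad t\le T.
\]
By Gronwall's inequality $A/N\to b$, and then $D/N\to d$, uniformly on $[0,T]$. Finally,
\[
\hat x_i^N(t)=\frac{N_i}Ng_i(t)+\frac1N\sum_j\int_{(0,t]}g_i(t-s)\dd D_{ij}(s).
\]
Uniform approximation of $g_i$ on $[0,T]$ by step functions shows that this converges uniformly to $x_i$.
\end{proof}

\subsection{An entropy inequality}

Put $\sigma_j^*=\mu_j-\sum_ip_{ij}x_i^*\ge0$ and $T_*=\max_j1/\mu_j$. The optimality conditions for \eqref{opt} say that the polyhedron
\begin{equation}\label{KKT}
\mathscr W=\Big\{w\in\R_+^k:\ \frac{\alpha_i}{x_i^*}=m_i+\sum_jp_{ij}w_j\text{ for all }i,\quad w_j\sigma_j^*=0\text{ for all }j\Big\}
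\end{equation}
is nonempty.

A \emph{trajectory} on $\R$ or on $[0,\infty)$ is a family of continuous $x_i\in[0,M]$, Lipschitz $q_{ij}\ge0$ and Borel $v_{ij}\in[0,\mu_j]$ that satisfies \eqref{F1} and \eqref{F2}. We also require $q_j\le1$, and $q_{ij}=v_{ij}=0$ when $p_{ij}=0$. Terms with $p_{ij}=0$ are omitted from all sums. The functions $\rho_j$, $\gamma_j$ and $v_i$ are defined as before, and $q=(q_j)_j$.

Let $\psi(z)=z\log z-z+1$ and $\phi_i(z)=x_i^*\psi(z/x_i^*)$. Then
\[
0\le\phi_i(z)\le(z-x_i^*)^2/x_i^*,\qquad \phi_i''\ge1/M\ \text{ on }(0,M].
\]
Following \cite{Br}, define
\[
f_j=\sum_iv_{ij}\log\frac{v_{ij}}{p_{ij}x_i^*},\qquad h_j(t)=\int_t^{\gamma_j(t)}f_j(s)\dd s,\qquad h=\sum_jh_j.
\]

\begin{lemma}\label{ent}
On every trajectory, $h$ is bounded and Lipschitz, $h_j\ge\sigma_j^*q_j/\mu_j\ge0$, and almost everywhere
\[
\dot h\le\sum_i[\phi_i(x_i)-\phi_i(v_i)]-c|\dot q|^2.
\]
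\end{lemma}

\begin{proof}
The first assertion holds because $f_j$ and $\gamma_j(t)-t$ are bounded and $\gamma_j$ is Lipschitz. Almost everywhere on $\{q_j>0\}$ we have $\sum_iv_{ij}=\mu_j$, and so
\[
f_j=\sum_ip_{ij}\phi_i(v_{ij}/p_{ij})+\sigma_j^*.
\]
This gives the lower bound on $h_j$.

Since $\gamma_j$ is monotone and Lipschitz, the change of variables formula applies to it. Differentiating \eqref{F2} gives $v_{ij}(\gamma_j)\dot\gamma_j=p_{ij}x_i$. On $\{q_j>0\}$ we have $\dot\gamma_j=\rho_j$, and therefore
\begin{equation}\label{e}
f_j(\gamma_j)\dot\gamma_j=\sum_ip_{ij}x_i\log\frac{x_i}{\rho_jx_i^*}
=\sum_ip_{ij}\phi_i(x_i)-\mu_j\psi(\rho_j)+\sigma_j^*.
\end{equation}
The middle expression is read as zero if $\rho_j=0$. On the same set $\dot q_j=\mu_j(\rho_j-1)$. As $\rho_j$ is bounded, $\mu_j\psi(\rho_j)\ge c\dot q_j^2$. Hence
\[
\dot h_j=f_j(\gamma_j)\dot\gamma_j-f_j\le\sum_ip_{ij}\big[\phi_i(x_i)-\phi_i(v_{ij}/p_{ij})\big]-c\dot q_j^2.
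\]
Almost everywhere on $\{q_j=0\}$ we have $\dot h_j=\dot q_{ij}=0$ and $v_{ij}=p_{ij}x_i$, so the inequality holds there too. Sum over $j$ and use Jensen's inequality $\sum_jp_{ij}\phi_i(v_{ij}/p_{ij})\ge\phi_i(v_i)$.
\end{proof}

Let $\omega(t)$ be the oscillation of the vector $(x,q)$ on $[t-T_*,t]$. The next lemma, proved in Appendix B, says that a trajectory which moves little and has nearly the right mass is close to equilibrium.

\begin{lemma}\label{err}
Let $[t-T_*,t]$ lie in the domain of a trajectory, and put
\[
\zeta=\omega(t)+\sum_i\Big|\alpha_i-m_ix_i(t)-\sum_jq_{ij}(t)\Big|.
\]
Then, with $C$ independent of the trajectory,
\[
|x(t)-x^*|+\sum_{j:\,\sigma_j^*>0}q_j(t)\le C\zeta,\qquad h(t)\le C\zeta^2.
\]
\end{lemma}

\subsection{Large times}

\begin{lemma}\label{liou}
Suppose that a trajectory on $\R$ satisfies
\begin{equation}\label{F3}
x_i=g_i*v_i,\qquad \bar G_i*v_i+\sum_jq_{ij}=\alpha_i,\qquad i\le r.
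\end{equation}
Then $x\equiv x^*$, and $q_j\equiv0$ whenever $\sigma_j^*>0$.
\end{lemma}

\begin{proof}
Let $H=h+\sum_i\bar G_i*\phi_i(v_i)$. This function is nonnegative, bounded and Lipschitz. The derivative of $\bar G_i*\phi_i(v_i)$ is $\phi_i(v_i)-g_i*\phi_i(v_i)$. Lemma \ref{ent}, the identity $x_i=g_i*v_i$ and the strong convexity of $\phi_i$ give
\[
\dot H(t)\le-c|\dot q(t)|^2-c\sum_i\int_0^\infty g_i(u)\,[v_i(t-u)-x_i(t)]^2\dd u.
\]
Since $H$ is bounded, the right side is integrable over $\R$. Hence $\dot q\in L^2(\R)$, and $v_i-x_i(\cdot+u)\in L^2(\R)$ for all $u$ in a set $E_i$ of positive Lebesgue measure.

The set $\{z:x_i(\cdot+z)-x_i\in L^2\}$ is an additive group containing $E_i-E_i$. By Steinhaus' theorem it contains an interval, so it equals $\R$. In particular, $v_i-x_i\in L^2$. The function $x_i=g_i*v_i$ is uniformly continuous. Consequently $x_i(t+z)-x_i(t)\to0$ as $|t|\to\infty$, locally uniformly in $z$. Together with $\dot q\in L^2$, this gives $\omega(t)\to0$ as $|t|\to\infty$.

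Next, by \eqref{F3},
\[
\alpha_i-m_ix_i(t)-\sum_jq_{ij}(t)=\bar G_i*(v_i-x_i)(t)+\int_0^\infty\bar G_i(u)[x_i(t-u)-x_i(t)]\dd u.
\]
The first term is a convolution of two $L^2$ functions, so it vanishes as $|t|\to\infty$. The second vanishes by dominated convergence. Lemma \ref{err} now gives $x(t)\to x^*$ and $h(t)\to0$ at both ends of $\R$.

Also $\phi_i(v_i)\le C(v_i-x_i)^2+C(x_i-x_i^*)^2$, and $(v_i-x_i)^2\in L^2$ because it is bounded and integrable. The same two arguments give $\bar G_i*\phi_i(v_i)\to0$. Thus the nonincreasing function $H$ tends to zero at both ends of $\R$, and so $H\equiv0$. It follows that $v_i=x_i^*$ almost everywhere and that $\sigma_j^*q_j\equiv0$.
\end{proof}

Put $J_t=[(t-1)^+,t+1]$.

\begin{lemma}\label{unif}
The solution of \eqref{fluid} satisfies $x(t)\to x^*$. For all $\varepsilon>0$ and $\delta\in(0,1)$, as $N\to\infty$,
\begin{gather*}
\sup_{t\ge0}\PP\Big\{\sup_{J_t}|\hat x^N-x|>\varepsilon\Big\}\to0,\\
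\sup_{t:\,j\in\U_\delta(t)}\PP\big\{Q_j^N((t-\delta)^+)>\varepsilon N\big\}\to0.
\end{gather*}
\end{lemma}

\begin{proof}
Let $N\to\infty$ along any sequence, and let $t_N\to\infty$. The increments of $\sum_iD_{ij}$ are bounded by those of $S_j(N\cdot)$. By \eqref{Slln}, along a subsequence the processes $N^{-1}[D_{ij}(t_N+\cdot)-D_{ij}(t_N)]$ and the variables $Q_{ij}(t_N)/N$ converge jointly in law, in the topology of locally uniform convergence on $\R$. The limit processes have the form $\int_0^sv_{ij}$, with $v_{ij}\ge0$ and $\sum_iv_{ij}\le\mu_j$.

Let $f$ be $g_i$ or $\bar G_i$, and consider $N^{-1}\sum_nf(t_N+s-T_{i,n})$ for $|s|\le T$. By \eqref{B}, the expected supremum of the contribution of the terms with $T_{i,n}\le t_N-K$ is at most $C_T\|f\I_{[K-T,\infty)}\|_*$. This tends to zero as $K\to\infty$; for $f=\bar G_i$ we use $m_i<\infty$. As in Lemma \ref{finite}, the contribution of the other terms converges uniformly to $\int_{-K}^sf(s-u)v_i(u)\dd u$. So the whole sum converges, jointly with the preceding processes, to $f*v_i$.

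In particular, $\hat x_i^N(t_N+\cdot)$ converges to $x_i^\infty=g_i*v_i$. By \eqref{Alln}, $Q_{ij}(t_N+\cdot)/N$ converges to a function $q_{ij}^\infty$ with derivative $p_{ij}x_i^\infty-v_{ij}$. We check the remaining hypotheses of Lemma \ref{liou}.

\begin{itemize}
\item On a compact interval where $q_j^\infty>0$, eventually every service instant is used. This gives the equality in \eqref{F1}.

\item The units present in station $j$ at time $t$ are exactly those that leave at its next $Q_j^N(t)$ service instants. By \eqref{Slln}, these instants take time $Q_j^N(t)/(N\mu_j)+o_{\PP}(1)$. This gives \eqref{F2}.

\item The number $N_i-\sum_jQ_{ij}(t)$ equals $\sum_n\I\{T_{i,n}\le t<T_{i,n}+\eta_{i,n}\}$. By \eqref{B} and \eqref{mart}, it differs from $\sum_n\bar G_i(t-T_{i,n})$ by $O(\sqrt N)$ in $L^2$. This gives the second relation in \eqref{F3}.
\end{itemize}

Lemma \ref{liou} therefore applies to almost every limit path. Consequently, locally uniformly and in probability,
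\begin{equation}\label{late}
\hat x^N(t_N+\cdot)\to x^*,\qquad Q_j^N(t_N+\cdot)/N\to0\quad\text{if }\sigma_j^*>0.
\end{equation}

Given $t_n\to\infty$, Lemma \ref{finite} lets us choose $N(n)\to\infty$ so that $\hat x^{N(n)}(t_n)-x(t_n)\to0$ in probability. By \eqref{late}, $x(t_n)\to x^*$. This proves the first assertion.

It suffices to prove the other two along sequences $t_N$ that are bounded or tend to infinity. In the bounded case use Lemma \ref{finite}. In the other case use \eqref{late} and $x(t)\to x^*$, noting that $j\in\U_\delta(t_N)$ then forces $\sigma_j^*>0$.
\end{proof}

\section{Stability of the queue-length processes in the non-bottleneck stations}

\begin{lemma}\label{stab}
For every $j$ and $\delta\in(0,1)$,
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{t:\,j\in\U_\delta(t)}
\PP\big\{A_j(s,t]>S_j(Ns,Nt]\text{ for some }s\in[0,t-K/N]\big\}=0.
\]
\end{lemma}

\begin{proof}
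Put $\varepsilon=\delta/5$ and $t'=(t-\delta)^+$. We may assume $N>K/\delta$ and $t\ge K/N$, so that $t-t'\ge K/N$. By Lemmas \ref{unif} and \ref{erg}(a), the following hold outside an event that is negligible in the stated order of limits:
\begin{gather*}
\sum_ip_{ij}\hat x_i^N\le(1-4\varepsilon)\mu_j\ \text{ on }[t',t],\qquad Q_j^N(t')\le\varepsilon\delta\mu_jN,\\
S_j(Ns,Nt]\ge(1-\varepsilon)\mu_jN(t-s)\quad\text{for }0\le s\le t-K/N.
\end{gather*}
Let $u$ run through the distinct values of $\min\{(1+\varepsilon)^nK/N,\,t-t'\}$, $n\ge0$. By \eqref{var} and Chebyshev's inequality,
\[
\PP\Big\{A_j(t-u,t]>N\int_{t-u}^t\sum_ip_{ij}\hat x_i^N+\varepsilon\mu_jNu\Big\}\le\frac C{\varepsilon^2Nu}.
\]
These bounds sum to at most $C_\varepsilon/K$. Outside all the exceptional events, $A_j(t-u,t]\le(1-3\varepsilon)\mu_jNu$ at each grid point. Since $(1+\varepsilon)(1-3\varepsilon)\le1-2\varepsilon$, monotonicity gives
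\[
A_j(s,t]-S_j(Ns,Nt]\le-\varepsilon\mu_jN(t-s),\qquad t'\le s\le t-K/N.
\]
If $0\le s<t'$, then $t-t'=\delta$, and \eqref{refl} gives
\[
A_j(s,t]-S_j(Ns,Nt]\le Q_j^N(t')-\varepsilon\delta\mu_jN\le0.\qedhere
\]
\end{proof}

\section{Proofs of the main results and the special cases}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Part (i) was proved in Section 3.1 and Lemma \ref{unif}.

\emph{The coupling.} With the convention $0/0=0$, let
\[
\Lambda_i(s)=\frac1N\sum_n\frac{g_i}{\bar G_i}(s-T_{i,n})\,\I\{T_{i,n}<s\le T_{i,n}+\eta_{i,n}\}
\]
be the normalized total hazard rate in server station $i$. Take Poisson random measures $\Pi_{ij}$ of unit intensity on $(0,\infty)^2$, independent of each other and of $S$. At time $s$, divide $(0,Np_{ij}\Lambda_i(s)]$ into intervals, one for each unit in service in station $i$, of length $p_{ij}$ times the hazard rate of that unit. An atom $(s,z)$ of $\Pi_{ij}$ with $z$ in the interval of a unit ends its service and sends it to client station $j$. This competing-risks construction gives the network its prescribed law.

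The atoms with $z\le Np_{ij}x_i(t)$ form independent Poisson streams. Once time is multiplied by $N$, we use them as the inputs of the open system associated with $t$. Call an atom a \emph{discrepancy} if exactly one of the two systems accepts it.

\emph{Discrepancies near $t$ are unlikely.} For $s$ outside a countable set, almost surely no $T_{i,n}$ equals $s$. For such $s$, the average over $\eta_{i,n}$ of the $n$th term of $N\Lambda_i(s)$ is $g_i(s-T_{i,n})$. Fix $\beta>0$. Apply \eqref{mart} and \eqref{B} to the terms with $\bar G_i(s-T_{i,n})\ge\beta$, and apply \eqref{B} to the others. This gives
\[
\EE|\Lambda_i(s)-\hat x_i^N(s)|\le C(\beta N)^{-1/2}+C\big\|g_i\I\{\bar G_i<\beta\}\big\|_*.
\]
The density $g_i$ tends to zero at the right end of its support, whether that end is finite or not. So $g_i\I\{\bar G_i<\beta\}\to0$ uniformly as $\beta\to0$, and the last term tends to zero by dominated convergence. The left side therefore tends to zero as $N\to\infty$, uniformly over these $s$.

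Fix $K$ and put $I=((t-K/N)^+,t+L/N]$. The compensator of the number of discrepancies in $I$ has total mass
\[
R=N\int_I|\Lambda(s)-x(t)|\dd s.
\]
By the preceding estimate, Lemma \ref{unif} and the uniform continuity of $x$, we have $R\to0$ in probability, uniformly in $t$. Lenglart's inequality bounds the probability of a discrepancy by $\varepsilon+\PP\{R\ge\varepsilon\}$ for every $\varepsilon>0$. Thus
\begin{equation}\label{disc}
\sup_{t\ge0}\PP\{\text{there is a discrepancy in }I\}\to0.
\end{equation}

\emph{Part {\rm(ii)}.} Let $j\in\U_\delta(t)$. The conclusion of Lemma \ref{stab} also holds for the open system, by Lemma \ref{erg}(a) and the strong law for its Poisson input, whose rate is at most $(1-\delta)\mu_j$.

Suppose that the event in that lemma occurs for neither system and that $I$ contains no discrepancy. In both systems the supremum in \eqref{refl} can then be restricted to $s\ge(t-K/N)^+$. So the queue lengths at $t$ agree, and all units present arrived during $I$. Hence the two lists agree at $t$. They continue to agree up to $t+L/N$, because the arrivals and service instants are the same. Let $N\to\infty$ and then $K\to\infty$.

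\emph{Part {\rm(iii)}.} If $q_j(t)>0$, use Lemma \ref{finite}. If $\rho_j(t)\ge1$, use \eqref{refl}, \eqref{disc} and Lemma \ref{erg}(b).

In the remaining case $q_j(t)=0$ and $\rho_j<1$ in a neighbourhood of $t$, so $q_j$ is nonincreasing there. Either $q_j$ vanishes on a left neighbourhood of $t$, and $j$ is non-bottleneck at $t$, or $t$ is the right endpoint of a component of the open set $\{q_j>0\}$. There are at most countably many such endpoints.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
Put $x_i^N=\lambda_i(N_i-\sum_jQ_{ij})/N$, so that $\Lambda_i(s)=x_i^N(s-)$. Let $X^N=(x^N,(Q_j^N/N)_j)$. We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$.

\emph{Step 1: restarting the limit equations.} Fix $t_0\ge0$ and move the time origin to $t_0$. Regard the $n$th unit then present in station $j$ as having arrived at time $-1+n/N$. Let $b_{ij}^N$ be the resulting inputs, divided by $N$. On $[-1,0]$, interpolate $b_{ij}^N$ linearly between the points $-1+n/N$ and multiply by $\alpha_iN/N_i$. This gives admissible initial data for \eqref{fix}, within $CN^{-1/2}$ of $b^N$.

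By \eqref{expo}, the solution with these data is a trajectory on $[0,\infty)$. Denote its vector $(x,q)$ by $X_{t_0}$. In particular, $X_0$ is the solution of \eqref{fluid}. For $s\ge0$,
\[
b_{ij}^N(s)=b_{ij}^N(0)+p_{ij}\int_0^sx_i^N(t_0+u)\dd u+M_{ij}(s),
\]
where $M_{ij}$ is a martingale with $\EE M_{ij}(s)^2\le Cs/N$. The solution of \eqref{fix} satisfies the same equation without $M_{ij}$, with $x_i$ given by \eqref{expo}. Apply Lemma \ref{lip} and Gronwall's inequality pathwise, and then Doob's inequality and \eqref{mom}. We get
\begin{equation}\label{restart}
\Big\|\sup_{0\le s\le T}|X^N(t_0+s)-X_{t_0}(s)|\Big\|_2\le Ce^{CT}N^{-1/2},
\end{equation}
with $C$ independent of $t_0$ and $T$.

\emph{Step 2: decay of oscillations.} For any solution of \eqref{fix}, now put $H=h+\sum_im_i\phi_i(x_i)$. Since $m_i\dot x_i=v_i-x_i$, strong convexity gives
\[
\frac{\mathrm d}{\mathrm dt}\,m_i\phi_i(x_i)\le\phi_i(v_i)-\phi_i(x_i)-c\dot x_i^2.
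\]
(The function $x_i$ can vanish only on an initial interval, where both sides are zero.) By Lemma \ref{ent}, $\dot H\le-c(|\dot x|^2+|\dot q|^2)$. By \eqref{expo}, Lemma \ref{err} applies with $\zeta=\omega(t)$. Together with the Cauchy--Schwarz inequality, this yields
\[
H(t)\le C\omega(t)^2\le C'[H(t-T_*)-H(t)],\qquad t\ge T_*.
\]
So $H$ decreases by a fixed factor on every interval of length $T_*$. It follows that
\begin{equation}\label{decay}
|x(t)-x^*|\le C\omega(t)\le C'e^{-ct}\omega(T_*),\qquad t\ge2T_*.
\end{equation}

\emph{Step 3: the normalized error.} By \eqref{decay}, there is $T$ such that $\omega(T_*+T)\le\omega(T_*)/2$ for all solutions. Let $\omega^N(t)$ be the oscillation of $X^N$ on $[t-T_*,t]$. Using \eqref{restart} with $t_0=t-T_*$ gives
\[
\|\omega^N(t+T)\|_2\le\tfrac12\|\omega^N(t)\|_2+CN^{-1/2},\qquad t\ge T_*.
\]
Since $\omega^N$ is bounded, $\|\omega^N(t)\|_2\le C(e^{-ct}+N^{-1/2})$. Apply Lemma \ref{err} to $X_{t_0}$ at time $T_*$ and use \eqref{restart} again. We obtain
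\[
\Big\|\sup_{[t-T_*,t]}\Big(|x^N-x^*|+\sum_{j:\,\sigma_j^*>0}Q_j^N/N\Big)\Big\|_2\le C(e^{-ct}+N^{-1/2}).
\]
Combine this with \eqref{decay} and with \eqref{restart} for $t_0=0$. If $\sigma_j^*=0$, then $j\in\U_\delta(t)$ only for $t$ in a bounded set. Therefore, whenever $j\in\U_\delta(t)$,
\begin{equation}\label{L2}
\Big\|\sup_{J_t}|x^N-x|\Big\|_2+\Big\|\sup_{[(t-\delta)^+,t]}Q_j^N/N\Big\|_2\le C\varepsilon_N(t).
\end{equation}

\emph{Step 4: the discrepancies that affect the queue.} Fix $j\in\U_\delta(t)$ and assume $N\ge L$. Put $\beta=\delta\mu_j/(2r)$. Let $A^+$ count the atoms of the measures $\Pi_{ij}$, $i\le r$, with $z\le Np_{ij}(x_i(t)+\beta)$. It is a Poisson process of rate at most $(1-\delta/2)\mu_jN$. Define
\[
B=\sup\{u\in[0,Nt]:A^+(t-u/N,t]\ge S_j(Nt-u,Nt]\}.
\]
On each dyadic range of $u$, apply Markov's inequality with \eqref{mom} and with its analogue for the Poisson process. Summing gives
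\begin{equation}\label{tail}
\PP\{B\ge u\}\le C(1+u)^{-3},\qquad u\ge0.
\end{equation}

The function $x$ is Lipschitz. Choose $\delta'\in(0,\delta]$ so that it varies by at most $\beta/2$ on intervals of length $\delta'$, and put $t'=(t-\delta')^+$. By \eqref{L2}, \eqref{tail} and \eqref{mom}, the following hold outside an event of probability $C\varepsilon_N(t)$. First, $x_i^N\le x_i(t)+\beta$ on $[t',t]$ for all $i$. Second, if $t'>0$, then $B<N\delta'$ and
\[
Q_j^N(t')\le\tfrac14\delta\delta'\mu_jN\le S_j(Nt',Nt]-A^+(t',t].
\]

Work outside that event. Let $s_0$ be the infimum of those $s\in[0,t]$ for which $A^+(s,t]>S_j(Ns,Nt]$, with $s_0=t$ if there are none. Then $s_0\ge t'$. In both systems, the terms of \eqref{refl} with $s<s_0$ are nonpositive. So the lists in station $j$ agree on $[t,t+L/N]$ unless this station has a discrepancy at some $s\in(s_0,t+L/N]$.

If the atom of such a discrepancy is removed, $\Lambda(s)$ is unchanged and the counts of $A^+$ fall by at most one. Hence $B\ge N(t-s)$ for the reduced configuration. The Mecke formula \cite[Chapter 4]{LP} states that, for a Poisson measure $\Pi'$ and $F\ge0$,
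\[
\EE\sum_{a\in\Pi'}F(a,\Pi'\setminus\{a\})=\EE\int F(a,\Pi')\dd a,
\]
where the integral is taken against the intensity. Apply it conditionally on $S$. The probability of such a discrepancy is at most
\[
N\int_{t'}^{t+L/N}\EE\big[|x^N(s-)-x(t)|\,\I\{B\ge N(t-s)\}\big]\dd s.
\]
By the Cauchy--Schwarz inequality, \eqref{L2} and \eqref{tail}, this is at most
\[
C\int_{-L}^N\Big(\varepsilon_N(t)+\frac{|u|}N\Big)(1+u^+)^{-3/2}\dd u\le C'\varepsilon_N(t).
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c1}]
By Theorem \ref{main}(iii) and dominated convergence, only the times at which $j$ is non-bottleneck contribute. These form an open subset of $(0,\infty)$, so it suffices to treat a compact interval in that set. By part (ii), we may replace $Q_j^N(s)$ there by the length of $\widetilde W_{j,s}(Ns)$.

Divide the interval into short pieces. On each piece, bound the open queue stochastically by the queues whose loads are the minimum and the maximum of $\rho_j$ on that piece. Lemma \ref{erg}(c) gives the limits of the integrals of both distribution functions. As the mesh tends to zero, continuity in $\rho$ makes the two bounds agree.
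\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c2}]
The stations of the open system are now independent. Let $u_n\to\infty$ and $\rho_n\to\rho<1$. The open queue with load $\rho_n$ has at time $u_n$ the law of
\[
\sup_{0\le u\le u_n}\{\Pi(\rho_n\mu_ju)-S_j(u_n-u,u_n]\}.
\]
By Lemma \ref{erg}(a), restricting the supremum to $u\le K$ changes it with probability that is small for large $K$, uniformly in large $n$. By the renewal theorem, $S_j$ seen from $u_n$ converges in law to $S_j^\circ$. The restricted supremum depends only on the order of finitely many points, which almost surely have no ties in the limit. So the queue length converges in law to $Z_j(\rho)$. For integer variables this is convergence in total variation. The first assertion follows from Theorem \ref{main}(ii) and the compactness of $[0,1-\delta]$.

In the stationary queue, let $Y$ be the length just before the last service instant preceding $0$, and let $V=(Y-1)^+$. Then $Y$ has the law of $V$ plus an independent variable with generating function $\Phi$. Also $z\EE z^V=\EE z^Y+(z-1)\PP\{Y=0\}$. Solving these relations and letting $z\uparrow1$ gives
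\begin{equation}\label{V}
\PP\{Y=0\}=1-\rho,\qquad \EE z^V=\frac{(1-\rho)(1-z)}{\Phi(z)-z}.
\end{equation}
The time elapsed since that service instant is independent of $V$ and has density $\mu_j\PP\{\xi_{j,1}>u\}$. The number of arrivals during it has generating function $(1-\Phi(z))/(\rho(1-z))$. Multiplying gives \eqref{pgf}, and then $\EE z^Y=1-\rho+\rho z\,\EE z^{Z_j(\rho)}$. For $\rho=0$ both variables are zero.

Finally, apply Theorem \ref{main}(ii) at time $t-L/N$. The first paragraph also gives joint convergence of the queue length at that time and of the arrivals and service instants in the following interval of length $L/N$. For large $L$, this interval contains a service instant with probability close to one. This proves the convergence to $Y$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c3}]
By \eqref{expo}, $x_i\le\lambda_i\alpha_i$. Hence $\rho_j\le\varrho_j<1$ and $q_j\equiv0$ for $j<k$. The vector with coordinates $\lambda_i\alpha_i/(1+\lambda_{ik}w)$ is feasible for \eqref{opt} and satisfies the conditions in \eqref{KKT} with multiplier $(0,\dots,0,w)$. It therefore equals $x^*$.

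For \eqref{new}, put $\theta(t)=(1-1/\varrho_k)(1-e^{-\nu t})$. Take $x_i=\lambda_i\alpha_i(1-\theta)$ if $p_{ik}>0$, and $x_i=\lambda_i\alpha_i$ otherwise. The classes that enter station $k$ then do so in fixed proportions, at total rate $\mu_k\varrho_k(1-\theta)\ge\mu_k$. Integration gives $q_{ik}=\alpha_i\theta$ for these classes. Thus \eqref{expo} holds, and uniqueness identifies $x$ as the solution.
\end{proof}

\section*{APPENDIX A}

\begin{proof}[\bf Proof of Lemma \ref{erg}]
We omit the index $j$. Extend $(\xi_l)$ to a two-sided stationary sequence, and extend $S$ accordingly, with a point at $0$. Let $U$ be independent and uniform on $(0,1)$. Put $\theta=U\xi_1$ and $\mathrm d\PP^\circ=\mu\xi_1\dd\PP$.

By the Palm inversion formula \cite[Chapter 1]{BB}, under $\PP^\circ$ the point process $S^\circ(a,b]=S(a+\theta,b+\theta]$ is stationary and ergodic, with intensity $\mu$. This is the time-stationary version of $S$. Since $\xi_1>0$, the measures $\PP$ and $\PP^\circ$ are equivalent. Events of uniformly small $\PP^\circ$-probability therefore have uniformly small $\PP$-probability.

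(a) On $\{\theta\le R\}$, the event in question implies that
\[
|S^\circ(a)-S^\circ(b)-\mu(a-b)|>\varepsilon|a-b|
\]
for some $b\in[u'-R,u']$ and some $a$ with $|a-b|\ge K$. The $\PP^\circ$-probability of this does not depend on $u'$. By the ergodic theorem it tends to zero as $K\to\infty$. Now let $R\to\infty$.

(b) Let $\Pi'$ be an independent Poisson process on $\R$ of rate $\mu$, and put
\[
Z(u)=\sup_{a\le u}\{\Pi'(a,u]-S^\circ(a,u]\}.
\]
The pair $(\Pi',S^\circ)$ is ergodic because $\Pi'$ is mixing. Hence $Z$ is almost surely finite or almost surely infinite. Suppose it is finite. Then it is a stationary queue-length process, and
\[
Z(u)-Z(0)=\Pi'(0,u]-S^\circ(0,u]+I(u),
\]
where $I$ counts unused service instants and has stationary increments. Dividing by $u$ shows that $I(u)/u\to0$ in probability. By the ergodic theorem $\EE^\circ I(1)=0$, so $I\equiv0$. Thus the variables $\Pi'(0,u]-S^\circ(0,u]$ are tight. This is impossible, because the two terms are independent and $\max_l\PP\{\Pi'(0,u]=l\}\to0$. So $Z$ is infinite.

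On $\{\theta\le R\}$, the supremum in (b) is at least
\[
\sup_{0\le u\le K}\{\Pi(\mu u)-S^\circ(u'-R-u,u'-R]\}-S^\circ(u'-R,u'].
\]
The $\PP^\circ$-law of this variable does not depend on $u'$, and the variable increases to infinity with $K$. Again let $R\to\infty$.

(c) Define $Z(u)$ as above, with input rate $\rho\mu<\mu$. It is finite, stationary and ergodic, with the marginal law of $Z_j(\rho)$. Because the drift is negative, the queue started empty at time $-\theta$ coincides with $Z$ from some time on. The ergodic theorem gives convergence of the time averages of $\I\{\widetilde Q\le l\}$, almost surely under $\PP^\circ$ and hence under $\PP$. Now take expectations.

For continuity, fix $\rho<\rho'<1$. Almost surely, the suprema defining $Z_j(\cdot)$ on $[0,\rho']$ can all be restricted to one bounded interval. At the value $\rho$ there are almost surely no ties between arrivals and service instants. So $Z_j(\cdot)$ is almost surely constant near $\rho$.
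\end{proof}

\section*{APPENDIX B}

\begin{proof}[\bf Proof of Lemma \ref{err}]
The quantities to be estimated are bounded, so we may assume that $\zeta$ is small. Let $\tau_j$ be the largest solution of $\gamma_j(\tau)=t$. It lies in $[t-T_*,t]$, and $q_j>0$ on $(\tau_j,t]$. A change of variables in \eqref{F2} and in the definition of $h_j$ gives
\begin{equation}\tag{B.1}
q_{ij}(t)=p_{ij}\int_{\tau_j}^tx_i,\qquad h_j(t)=\int_{\tau_j}^tf_j(\gamma_j)\dot\gamma_j.
\end{equation}

Write $x=x(t)$, $w_j=q_j(t)/\mu_j$ and $\sigma_j=\mu_j-\sum_ip_{ij}x_i$. We have $t-\tau_j=q_j(\tau_j)/\mu_j=w_j+O(\zeta)$. So (B.1) and the definition of $\zeta$ give $\alpha_i=x_i(m_i+\sum_jp_{ij}w_j)+O(\zeta)$. In particular $x_i\ge c$, and
\begin{equation}\tag{B.2}
\frac{\alpha_i}{x_i}=m_i+\sum_jp_{ij}w_j+O(\zeta).
\end{equation}

Integrating $\dot q_j\ge\mu_j(\rho_j-1)$ over $[t-T_*,t]$ gives $\sigma_j\ge-C\zeta$. If $q_j$ has a zero in this interval, then $w_j=O(\zeta)$. Otherwise the differential inequality is an equality, and $\sigma_j=O(\zeta)$. Hence there are vectors $\tilde w,\tilde\sigma\ge0$, within $C\zeta$ of $w,\sigma$, such that $\tilde w_j\tilde\sigma_j=0$ for all $j$.

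Put $R=|x-x^*|+\zeta$. Then $\tilde w_j\sigma_j^*=\tilde w_j(\sigma_j^*-\tilde\sigma_j)=O(R)$. Together with (B.2), this shows that $\tilde w$ violates each constraint in \eqref{KKT} by at most $CR$. Hoffman's theorem \cite{H} states that the distance to a nonempty polyhedron, given by a fixed finite system of linear constraints, is at most a constant times the largest violation. So there is $w^*\in\mathscr W$ with $|\tilde w-w^*|\le CR$. Therefore
\begin{align*}
c|x-x^*|^2&\le\sum_i\Big(\frac{\alpha_i}{x_i}-\frac{\alpha_i}{x_i^*}\Big)(x_i^*-x_i)\\
&=\sum_j(\tilde w_j-w_j^*)(\sigma_j-\sigma_j^*)+O(\zeta R)\\
&=\sum_j(\tilde w_j-w_j^*)(\tilde\sigma_j-\sigma_j^*)+O(\zeta R)\le C\zeta R,
\end{align*}
because each term of the last sum equals $-\tilde w_j\sigma_j^*-w_j^*\tilde\sigma_j\le0$. It follows that $|x-x^*|\le C\zeta$. By the definition of $\omega(t)$, the same bound holds throughout $[t-T_*,t]$.

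Suppose $\sigma_j^*>0$. For small $\zeta$, the alternative $\sigma_j=O(\zeta)$ is then impossible, so $q_j$ has a zero in $[t-T_*,t]$. Also $\rho_j<1$ on that interval, so $q_j$ is nonincreasing there. Hence $q_j(t)=h_j(t)=0$.

Suppose $\sigma_j^*=0$. Then (B.1) and \eqref{e} give
\[
h_j(t)\le\int_{\tau_j}^t\sum_ip_{ij}\phi_i(x_i(s))\dd s\le C\zeta^2.\qedhere
\]
\end{proof}

\end{document}
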